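\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\title[Near-maximal incompatibility in polynomial dimension]{Dichotomic measurements reach maximal incompatibility up to a factor $1+\epsilon$ in polynomial dimension}
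\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Any $g$ dichotomic quantum measurements become compatible once white noise has lowered their visibility to $1/\sqrt g$. Anticommuting observables attain this value, but they need a dimension exponential in $g$. Bluhm, Lancien and Nechita showed that Haar-random measurements come within a factor $31$ of it in dimension linear in $g$. We lower the factor to $1+\epsilon$ in polynomial dimension. For every $0<\epsilon\le1/2$ there is an exponent $K\le\exp(O(\epsilon^{-1}\log(1/\epsilon)))$ such that, for all $g\ge2$ and $d\ge g^K$, some $g$ dichotomic projective measurements on $\C^d$ have compatibility degree at most $(1+\epsilon)/\sqrt g$. They remain optimal up to the same factor when the visibilities are unequal. We also show that the factor cannot tend to $1$ in linear dimension: it is always at least $1+c/\log(2+d/g)-1/g$, for an absolute constant $c>0$. The construction is probabilistic. It combines Gaussian matrices, monogamy of entanglement and an Aharonov--Bohm effect on a discrete torus.
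\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
A family of quantum measurements is compatible if one device can produce an outcome for each of them at once, with the correct statistics on every state. Quantum theory allows families for which no such device exists \cite{HMZ16,GHK23}. These families are necessary for Bell nonlocality, and they are exactly the ones that can demonstrate steering \cite{QVB14,UMG14}. Their strength is commonly measured by the \emph{compatibility degree}, the largest visibility at which their mixtures with white noise are compatible. A smaller degree means more incompatibility.

For $g$ measurements with two outcomes, the smallest possible degree is $1/\sqrt g$ \cite{PSS18,BN18}. It is attained by pairwise anticommuting observables, which exist only from dimension $2^{\lfloor g/2\rfloor}$ on. Recent work on the most incompatible measurements has mostly left the dimension unrestricted \cite{Des25,DF26} or treated qubits \cite{BEK25,NL26}. Between these extremes, Bluhm, Lancien and Nechita \cite{BLN25} proved that Haar-random measurements reach the right order $1/\sqrt g$ in a dimension proportional to $g$, at the price of a constant factor.

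This article asks how far that factor can be lowered without returning to exponential dimension. We show that it can be brought arbitrarily close to $1$ with a number of qubits that is logarithmic in $g$.

\subsection{Main results}
Write $\tau(A)$ for the compatibility degree of a tuple $A$ of dichotomic observables, and $\tau(d,g)$ for its smallest value over $g$-tuples on $\C^d$ (see Definition \ref{def:degree}). The results of \cite{BN18} and \cite{BLN25} give
\begin{equation}\label{eq:known}
1\le\sqrt g\,\tau(d,g)\le31\qquad\text{for even }d\ge g/3 .
\end{equation}
Our main result shows that the left inequality is nearly tight in polynomial dimension. It is contained in Theorem \ref{th:main}.

\begin{theorem*}
For every $0<\epsilon\le1/2$ there is $K\le\exp(C\epsilon^{-1}\log(1/\epsilon))$, with $C$ an absolute constant, such that
\[
\frac1{\sqrt g}\le\tau(d,g)\le\frac{1+\epsilon}{\sqrt g}\qquad\forall g\ge2,\ \forall d\ge g^K .
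\]
\end{theorem*}

In particular, $\sqrt g\,\tau(d,g)\to1$ whenever $\log d/\log g\to\infty$. The observables $A_1,\dots,A_g$ that we obtain are projective, and they have a stronger property. If $(t_1A_1,\dots,t_gA_g)$ is compatible for some visibilities $t_x\in[0,1]$, then $\sum_xt_x^2\le(1+\epsilon)^2$. Every tuple is compatible when $\sum_xt_x^2\le1$. Hence one family is optimal up to a factor $1+\epsilon$ for all ways of distributing the noise, and so is each of its subfamilies.

Our second result limits what can be achieved when $d$ is proportional to $g$. It is Theorem \ref{th:lower}.

\begin{theorem*}
There is an absolute constant $c>0$ such that, for all $d,g\ge1$,
\[
\sqrt g\,\tau(d,g)\ge1+\frac{c}{\log(2+d/g)}-\frac1g .
\]
\end{theorem*}

Thus, for $\sqrt g\,\tau(d,g)$ to tend to $1$ as $g\to\infty$, superlinear growth of $d$ is necessary and superpolynomial growth is sufficient. We do not locate the threshold between the two.

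\subsection{Organization of the paper}
Section \ref{sec:prelim} collects the tools and outlines the construction. Section \ref{sec:aux} builds an auxiliary system that depends on $\epsilon$ but not on $g$. Section \ref{sec:upper} couples it to random matrices and proves the first theorem. Section \ref{sec:lower} proves the second one, and Section \ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We set $[g]=\{1,\dots,g\}$. The Euclidean norm of a vector is $\|v\|$, and the unnormalized Schatten norms of a matrix are $\|B\|_p$. Matrices carry the inner product $\langle B,B'\rangle=\Tr(B^*B')$. We write $\Re B=(B+B^*)/2$, $\Im B=(B-B^*)/2i$, $[B,B']=BB'-B'B$ and $\{B,B'\}=BB'+B'B$. For Hermitian $B$, the Hermitian unitary $\operatorname{sign}(B)$ is defined with the convention $\operatorname{sign}(0)=1$. Given matrices $X_1,\dots,X_g$ and $a\in\R^g$, we put $X(a)=\sum_xa_xX_x$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

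For even $n$ there are $n+1$ pairwise anticommuting Hermitian unitaries $\gamma_0,\dots,\gamma_n$ of size $2^{n/2}$. The ordered products $\gamma_S=\prod_{i\in S}\gamma_i$, for $S\subseteq[n]$, are pairwise orthogonal.

\subsection{Measurement incompatibility}
A \emph{dichotomic observable} is a Hermitian matrix $A$ with $\|A\|_\infty\le1$. It describes the measurement with effects $(I\pm A)/2$, which is projective if $A^2=I$. White noise with visibility $t$ replaces $A$ by $tA$.

\begin{definition}\label{def:degree}
Dichotomic observables $A=(A_1,\dots,A_g)$ are \emph{compatible} if there are matrices $J_s\ge0$, for $s\in\{\pm1\}^g$, such that $\sum_sJ_s=I$ and $\sum_ss_xJ_s=A_x$ for all $x\in[g]$. The \emph{compatibility degree} $\tau(A)$ is the largest $t\in[0,1]$ for which $tA$ is compatible. We denote by $\tau(d,g)$ the infimum of $\tau(A)$ over all $g$-tuples on $\C^d$.
\end{definition}

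By convexity, $tA$ is compatible for all $0\le t\le\tau(A)$. Compatibility is also preserved under compression to a subspace. We will use the following known bounds. The first two are from \cite{BN18}, which builds on \cite{PSS18}, and the third is from \cite{BN22a}.

\begin{proposition}\label{prop:known}
Let $d,g\ge1$.
\begin{enumerate}
\item If $t\in[0,1]^g$ and $\|t\|\le1$, then $(t_xA_x)_x$ is compatible for all dichotomic observables $A_1,\dots,A_g$. In particular $\tau(d,g)\ge1/\sqrt g$.
\item If $d\ge2^{\lfloor g/2\rfloor}$, then $\tau(d,g)=1/\sqrt g$.
\item With $d'=\lfloor d/2\rfloor$, one has $\tau(d,g)\ge4^{-d'}\binom{2d'}{d'}\ge1/(2\sqrt d)$.
\end{enumerate}
\end{proposition}

\subsection{Incompatibility witnesses}
We certify incompatibility with the usual witness inequality, written as follows.

\begin{lemma}\label{lem:witness}
Let $B_1,\dots,B_g$ be compatible dichotomic observables on $\C^r$. Let $X_1,\dots,X_g$ be Hermitian $d\times d$ matrices, and let $\Phi$ be a $d\times r$ matrix with $\|\Phi\|_2\le1$. Then
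\[
\sum_{x}\Tr(\Phi^*X_x\Phi B_x)\le\max_{s\in\{\pm1\}^g}\|X(s)\|_\infty .
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_s\Tr(X(s)\,\Phi J_s\Phi^*)$. The matrices $\Phi J_s\Phi^*$ are positive, and their traces add up to $\|\Phi\|_2^2$.
\end{proof}

Conversely, semidefinite duality provides an optimal witness. If $\tau(A)<1$, then
\begin{equation}\label{eq:dual}
\frac1{\tau(A)}=\max\Big\{\sum_x\Tr(A_xY_x)\ :\ Y_x=Y_x^*,\ \rho\text{ a state},\ Y(s)\le\rho\ \ \forall s\in\{\pm1\}^g\Big\}.
\end{equation}
This is proved in \cite{BN22b}; see also \cite[Section 3.1]{BLN25}.

\subsection{Random matrices}
A \emph{GUE matrix} of size $D$ is a centered Gaussian Hermitian matrix $G$ such that $\E[\Tr(GB)\Tr(GB')]=\Tr(BB')/D$ for all $B,B'$. With this normalization,
\begin{equation}\label{eq:gue}
\E[G^2]=I\qquad\text{and}\qquad\E|\langle w,G\xi\rangle|^2=\frac{\|w\|^2\|\xi\|^2}{D}\qquad\forall w,\xi\in\C^D.
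\end{equation}

We need two standard deviation bounds. The first is the matrix Hoeffding inequality \cite[Theorem 1.3]{Tro12}. If $Y_1,\dots,Y_m$ are independent centered Hermitian $N\times N$ matrices with $\|Y_j\|_\infty\le2$, then
\begin{equation}\label{eq:hoeffding}
\P\Big(\Big\|\frac1m\sum_jY_j\Big\|_\infty\ge u\Big)\le2Ne^{-mu^2/32}\qquad\forall u>0.
\end{equation}
The second follows from \cite[Lemma 1]{LM00}. If $F$ is a centered Gaussian vector in a real Euclidean space, whose covariance has trace $T\le1$ and operator norm at most $b$, then
\begin{equation}\label{eq:LM}
\P\Big(\big|\|F\|^2-T\big|>2\sqrt{bu}+2bu\Big)\le2e^{-u}\qquad\forall u>0.
\end{equation}
A net argument makes the second bound uniform. Complex spaces are regarded here as real Euclidean spaces.

\begin{lemma}\label{lem:net}
Let $F(v_1,\dots,v_r)$, with $r\le3$, be a centered Gaussian real-multilinear map into a Euclidean space. Suppose that its arguments range over Euclidean spaces of total real dimension at most $5D$. Suppose also that there are $T,\beta\in(0,1]$ such that, for all unit vectors $v_i$, the covariance of $F(v_1,\dots,v_r)$ has trace $T$ and operator norm at most $\beta/D$. Then, with probability at least $1-2e^{-D}$,
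\[
\big|\|F(v_1,\dots,v_r)\|^2-T\big|\le250\sqrt\beta\qquad\text{for all unit vectors }v_1,\dots,v_r .
\]
\end{lemma}

\begin{proof}
The unit sphere of $\R^j$ has a $1/4$-net with at most $9^j$ points. The supremum of the modulus of a quadratic form over the sphere is at most twice its maximum over such a net \cite[Sections 4.2 and 4.4]{Ver18}. The product of the $r$ nets has at most $9^{5D}\le e^{11D}$ points. By \eqref{eq:LM} with $u=12D$, with probability at least $1-2e^{-D}$ the deviation is at most $2\sqrt{12\beta}+24\beta\le31\sqrt\beta$ at all of them. The function $\|F(v_1,\dots,v_r)\|^2-T\prod_i\|v_i\|^2$ is a quadratic form in each argument, so passing to the spheres costs a factor $2^r\le8$.
\end{proof}

\subsubsection*{Proof strategy}
We look for Hermitian matrices such that $\|X(a)\|_\infty\le1$ for every unit vector $a$, while $X(a)$ is close to unitary on average. A natural first attempt is $L^{-1/2}\sum_{l=1}^L\gamma_l\otimes G(a)^{(l)}$. Here $G_1,\dots,G_g$ are GUE matrices, and $G(a)^{(l)}$ acts on the $l$-th of $L$ tensor factors, which we call \emph{legs}. Sums of this kind are familiar from noncommutative central limit theorems \cite{Spe92}. The cross terms cancel in the square, which is therefore the average of $G(a)^2$ over the legs. This average is close to $1$ on typical vectors. Its norm is still about $4$ or more, because all legs can be in a top eigenvector at once.

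To remove these large eigenvalues, we couple all legs to one auxiliary system $\cH$. We arrange that a leg can contribute much more than $1$ only by being entangled with $\cH$. Monogamy of entanglement then prevents most legs from doing so.

The difficulty is that the coupling operators on $\cH$ must have no approximate common eigenvector, whereas the cross terms cancel only if they commute. It is enough, however, that they commute on the support of a state which they almost preserve. Section \ref{sec:aux} shows that these two requirements can be met together.

\section{Observables that commute on a subspace and are jointly uncertain}\label{sec:aux}

\subsection{A twisted torus}
We consider a particle on an $n\times n$ torus with a magnetic flux through a single plaquette. Its translations commute away from that plaquette. A state can avoid the plaquette at a cost of order $1/(n^2\log n)$, because points have zero capacity in the plane. The flux is nevertheless felt with strength of order $1/n^2$. Our construction rests on the logarithm that separates these two quantities.

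The ingredients are classical. The twisted boundary conditions are those of 't~Hooft \cite{tH79}. The influence of an inaccessible flux is the Aharonov--Bohm effect \cite{AB59}, which Avron and Simon used in a similar spirit to disprove the paramagnetic conjecture \cite{AS79}.

Let $R\ge2$ be an integer and $n=4R$. Let $\mathsf X,\mathsf Z$ be unitaries on $\C^3$ with $\mathsf X\mathsf Z=\zeta\mathsf Z\mathsf X$, where $\zeta=e^{2\pi i/3}$. Define unitaries on $\cH_0=\ell_2(\Z_n^2)\otimes\C^3$ by
\[
U\big(|p,q\rangle\otimes\xi\big)=|p+1,q\rangle\otimes\begin{cases}\mathsf X\xi&\text{if }p=-1,\\ \xi&\text{otherwise,}\end{cases}
\qquad
V\big(|p,q\rangle\otimes\xi\big)=|p,q+1\rangle\otimes\begin{cases}\mathsf Z\xi&\text{if }q=-1,\\ \xi&\text{otherwise.}\end{cases}
\]
Thus $U^n=I\otimes\mathsf X$ and $V^n=I\otimes\mathsf Z$. We put $\mathcal W=\{U,U^*,V,V^*\}$.

\begin{lemma}\label{lem:torus}
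There is a state $\rho_0$ on $\cH_0$, with support projection $P_0$, such that:
\begin{enumerate}
\item $WW'P_0=W'WP_0$ for all $W,W'\in\mathcal W$;
\item $\displaystyle\Tr\big(\rho_0^{1/2}W\rho_0^{1/2}W^*\big)\ge1-\frac4{n^2\log R}$ for all $W\in\mathcal W$;
\item the Hermitian matrix $\displaystyle\Theta=\frac14\sum_{W\in\mathcal W}W\otimes W^*$ satisfies $\displaystyle\|\Theta\|_\infty\le1-\frac1{11n^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r(p,q)$ be the $\ell_\infty$-distance in $\Z_n^2$ from $(p,q)$ to the plaquette $\{-1,0\}^2$. For $0\le j<2R$, the set $\{r\le j\}$ is a square with $2j+2$ sites on each side. Define
\[
\varphi(p,q)=\min\Big(1,\frac{\log(1+r(p,q))}{\log R}\Big),\qquad\rho_0=\frac{\operatorname{diag}(\varphi^2)}{\|\varphi\|^2}\otimes\frac{I}{3}.
\]

(1) Only the case $W=U^{\pm1}$, $W'=V^{\pm1}$ needs an argument. The action of $W$ on the factor $\C^3$ depends only on $p$, and is trivial unless $p\in\{-1,0\}$. The same holds for $W'$ and $q$. So $WW'$ and $W'W$ agree on $|p,q\rangle\otimes\C^3$ unless $(p,q)\in\{-1,0\}^2$, and $\varphi$ vanishes at those four sites.

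(2) We have $\varphi=1$ outside the square $\{r\le R-2\}$, so $\|\varphi\|^2\ge n^2/2$. For $0\le j\le R-2$, exactly $4(j+1)$ horizontal edges join $\{r=j\}$ to $\{r=j+1\}$. Along all other horizontal edges $\varphi$ is constant. Since $(j+1)\log\frac{j+2}{j+1}\le1$, we get
\[
\sum_{p,q}\big(\varphi(p+1,q)-\varphi(p,q)\big)^2=\frac4{\log^2R}\sum_{j=0}^{R-2}(j+1)\log^2\frac{j+2}{j+1}\le\frac4{\log R}.
\]
Conjugation by $U^{\pm1}$ translates the function $\varphi$ in $\operatorname{diag}(\varphi)\otimes I$. For $W=U^{\pm1}$, the trace in (2) therefore equals
\[
\frac{1}{\|\varphi\|^2}\sum_{p,q}\varphi(p,q)\varphi(p+1,q)\ge1-\frac{2}{\|\varphi\|^2\log R}\ge1-\frac4{n^2\log R}.
\]
The case $W=V^{\pm1}$ is symmetric.

(3) Let $\mu=\|\Theta\|_\infty$. Choose a sign $\kappa$ and a unit vector $v$ with $\Theta v=\kappa\mu v$. Put $\tilde U=\kappa\,U\otimes U^*$ and $\tilde V=\kappa\,V\otimes V^*$. The numbers $a=\|\tilde Uv-v\|$ and $b=\|\tilde Vv-v\|$ satisfy $a^2+b^2=4(1-\mu)$. By telescoping, both $\tilde U^n\tilde V^nv$ and $\tilde V^n\tilde U^nv$ are within distance $n(a+b)$ of $v$.

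On the other hand, $\mathsf X\mathsf Z=\zeta\mathsf Z\mathsf X$ and $\mathsf X^*\mathsf Z^*=\zeta\mathsf Z^*\mathsf X^*$, so $\tilde U^n\tilde V^n=\zeta^2\tilde V^n\tilde U^n$. Hence
\[
3=|\zeta^2-1|^2\le4n^2(a+b)^2\le32n^2(1-\mu),
\]
and the claim follows because $3/32>1/11$.
\end{proof}

\subsection{Tensor powers and subsampling}
We now take $k$ copies of the torus, with $k$ much larger than $n^2$ and much smaller than $n^2\log R$. This amplifies the gap in (3), while the loss in (2) stays small.

\begin{proposition}\label{prop:aux}
Let $0<\eta,\delta\le1/2$. There are a finite-dimensional Hilbert space $\cH$, Hermitian operators $S_1,\dots,S_M$ on $\cH$, and a state $\rho$ with support projection $P$, such that:
\begin{enumerate}
\item $\sum_\alpha S_\alpha^2=I$;
\item $[S_\alpha,S_\beta]P=0$ for all $\alpha,\beta\in[M]$;
\item $\sum_\alpha\Tr(\rho^{1/2}S_\alpha\rho^{1/2}S_\alpha)\ge1-\eta$;
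\item $\sum_\alpha|\langle v,S_\alpha u\rangle|^2\le\delta$ for all unit vectors $u,v\in\cH$.
\end{enumerate}
Moreover, $M$ and $\log\dim\cH$ are at most $(2/\delta)^{C/\eta}$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:torus} with $R=\lceil(2/\delta)^{48/\eta}\rceil$, and let $k=\lceil11n^2\log(2/\delta)\rceil\le12n^2\log(2/\delta)$. Put $\cH=\cH_0^{\otimes k}$ and $\rho=\rho_0^{\otimes k}$, so that $P=P_0^{\otimes k}$. Let $\mathcal W_k$ be the set of tensor products of $k$ elements of $\mathcal W$. It is closed under adjoints. For all $W,W'\in\mathcal W_k$ we have $[W,W']P=0$ and
\begin{equation}\label{eq:fid}
\Tr\big(\rho^{1/2}W\rho^{1/2}W^*\big)\ge1-\frac{4k}{n^2\log R}\ge1-\eta .
\end{equation}

Let $W\in\mathcal W_k$ have independent uniformly distributed factors. Up to the order of the tensor factors, $\E\Re(W\otimes W^*)$ equals $\Theta^{\otimes k}$, whose norm is at most $e^{-k/(11n^2)}\le\delta/2$. Take $m=\lceil129\,\delta^{-2}\log(2(\dim\cH)^2)\rceil$ independent copies of $W$, and apply \eqref{eq:hoeffding} with $u=\delta/2$. This gives $W_1,\dots,W_m\in\mathcal W_k$ with
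\begin{equation}\label{eq:sample}
\Big\|\frac1m\sum_{j=1}^m\Re(W_j\otimes W_j^*)\Big\|_\infty\le\delta .
\end{equation}

Set $M=2m$, $S_{2j-1}=\Re W_j/\sqrt m$ and $S_{2j}=\Im W_j/\sqrt m$. Property (2) holds by bilinearity. For any complex-bilinear map $f$,
\[
\sum_\alpha f(S_\alpha,S_\alpha)=\frac1{2m}\sum_j\big(f(W_j,W_j^*)+f(W_j^*,W_j)\big).
\]
This identity gives (1), and together with \eqref{eq:fid} it gives (3). It also shows that $\sum_\alpha S_\alpha\otimes S_\alpha$ is the matrix in \eqref{eq:sample}. Since $|\langle v,S_\alpha u\rangle|^2=\langle v\otimes u,(S_\alpha\otimes S_\alpha)(u\otimes v)\rangle$, property (4) follows. The size bounds follow from $\log\dim\cH=k\log(3n^2)$ and the choices of $R$, $k$ and $m$.
\end{proof}

\section{Incompatibility in polynomial dimension}\label{sec:upper}

\subsection{General facts: a mean-field bound}
The form of monogamy that we need is a finite de Finetti estimate whose error does not involve any dimension. It follows from the familiar argument of measuring some subsystems and conditioning on the outcomes (compare \cite{CKMR07,BH16}).

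\begin{lemma}\label{lem:meanfield}
Let $h=\sum_{i=1}^Na_i\otimes b_i$, with $a_i$ Hermitian on $\cH$ and $b_i$ Hermitian on $\C^D$. Let $L=(N+1)\ell$ for an integer $\ell\ge1$. On $\cH\otimes(\C^D)^{\otimes L}$, let $h^{(l)}$ be the copy of $h$ that acts on $\cH$ and on the $l$-th leg. Then
\[
\lambda_{\max}\Big(\frac1L\sum_{l=1}^Lh^{(l)}\Big)\le\max_{\|u\|=\|\xi\|=1}\langle u\otimes\xi,h(u\otimes\xi)\rangle+\frac2{\sqrt\ell}\sum_{i=1}^N\|a_i\|_\infty\|b_i\|_\infty .
\]
\end{lemma}

\begin{proof}
Call the left side $\lambda$, and let $\omega$ be the expectation in the maximally mixed state on the top eigenspace. It is invariant under permutations of the legs. Split the legs into blocks $0,1,\dots,N$ of size $\ell$. Let $b^{[j]}$ be the average of the copies of $b$ over block $j$. By symmetry, $\lambda=\sum_i\omega(a_i\otimes b_i^{[i]})$.

The operators $b_1^{[1]},\dots,b_N^{[N]}$ commute. Let $E_y$, for $y\in\R^N$, be their joint spectral projections, and let $p_y=\omega(E_y)$. When $p_y>0$, define states on $\cH$ and on $\C^D$ by
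\[
\omega_y(a)=\frac{\omega(a\otimes E_y)}{p_y},\qquad\omega'_y(b)=\frac{\omega(E_yb^{[0]})}{p_y}.
\]
Then $\lambda=\sum_yp_y\sum_i\omega_y(a_i)y_i$. If each $y_i$ is replaced by $\omega'_y(b_i)$, this becomes an average of expectations of $h$ in product states, which is at most the maximum in the statement.

To bound the error of this replacement, let $\Delta_i=b_i^{[i]}-b_i^{[0]}$. It commutes with every $E_y$, so
\[
\sum_yp_y|y_i-\omega'_y(b_i)|=\sum_y|\omega(E_y\Delta_i)|\le\omega(\Delta_i^2)^{1/2}.
\]
By permutation invariance, $\omega(\Delta_i^2)=\frac2\ell\big(\omega(b_i^{(1)}b_i^{(1)})-\omega(b_i^{(1)}b_i^{(2)})\big)\le4\|b_i\|_\infty^2/\ell$.
\end{proof}

\subsection{Construction of the witness}
Fix $0<\eta\le1/16$ and $g\ge2$, and set $\delta=(\eta/250)^2$. Take $\cH$, $S_1,\dots,S_M$, $\rho$ and $P$ from Proposition \ref{prop:aux}. Let
\[
D=g+\dim\cH+M+\lceil1/\delta\rceil .
\]
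Given Hermitian $D\times D$ matrices $G_{\alpha,x}$ and $a\in\R^g$, write
\[
G_\alpha(a)=\sum_{x=1}^ga_xG_{\alpha,x},\qquad Z(a)=\sum_{\alpha=1}^MS_\alpha\otimes G_\alpha(a),\qquad\sigma_1=\rho\otimes\frac ID .
\]

\begin{lemma}\label{lem:leg}
The matrices $G_{\alpha,x}$ can be chosen so that, for every unit vector $a\in\R^g$:
\begin{enumerate}
\item $\|G_\alpha(a)\|_\infty^2\le251$ for all $\alpha\in[M]$;
\item $\|Z(a)(u\otimes\xi)\|^2\le1+\eta$ for all unit vectors $u\in\cH$ and $\xi\in\C^D$;
\item $\Tr\big(\sigma_1^{1/2}Z(a)\sigma_1^{1/2}Z(a)\big)\ge1-2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the $G_{\alpha,x}$ to be independent GUE matrices. For a fixed unit vector $a$, the $G_\alpha(a)$ are again independent GUE matrices. We apply Lemma \ref{lem:net} to $M+2$ maps, whose arguments have total real dimension at most $g+2\dim\cH+2D\le5D$. All arguments below are unit vectors.

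(1) For each $\alpha$, take $F(a,\xi)=G_\alpha(a)\xi$. By \eqref{eq:gue}, the lemma applies with $T=\beta=1$.

(2) Take $F(a,u,\xi)=\sum_\alpha S_\alpha u\otimes G_\alpha(a)\xi$. Then $\E\|F\|^2=\sum_\alpha\|S_\alpha u\|^2=1$. For a unit vector $w\in\cH\otimes\C^D$, Eq.~\eqref{eq:gue} and Proposition \ref{prop:aux}(4) give
\[
\E|\langle w,F\rangle|^2=\frac1D\Big\langle w,\Big(\sum_\alpha|S_\alpha u\rangle\langle S_\alpha u|\otimes I\Big)w\Big\rangle\le\frac\delta D .
\]
So the lemma applies with $T=1$ and $\beta=\delta$, and $250\sqrt\delta=\eta$.

(3) Let $S'_\alpha=\rho^{1/4}S_\alpha\rho^{1/4}$, and take $F(a)=D^{-1/2}\sum_\alpha S'_\alpha\otimes G_\alpha(a)$, with values in the Hermitian matrices. The trace in (3) is $\|F(a)\|_2^2$, and its mean is $T=\sum_\alpha\|S'_\alpha\|_2^2$. We have $T\ge1-\eta$ by Proposition \ref{prop:aux}(3), and $T\le\sum_\alpha\Tr(\rho S_\alpha^2)=1$ by the Cauchy--Schwarz inequality.

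For Hermitian $B$ with $\|B\|_2=1$, the partial traces $B_\alpha=\Tr_{\cH}((S'_\alpha\otimes I)B)$ are Hermitian and satisfy $\|B_\alpha\|_2\le\|S'_\alpha\|_2$. Hence
\[
\E\langle B,F\rangle^2=\frac1{D^2}\sum_\alpha\|B_\alpha\|_2^2\le\frac1{D^2}\le\frac\delta D ,
\]
and the lemma applies with $\beta=\delta$.

The total probability of failure is at most $2(M+2)e^{-D}\le2De^{-D}<1$.
\end{proof}

\begin{proposition}\label{prop:witness}
Let $0<\eta\le1/16$. There is $K_0\le\exp(C\eta^{-1}\log(1/\eta))$ with the following property. For every $g\ge2$ there are a dimension $d_0\le g^{K_0}$, Hermitian matrices $X_1,\dots,X_g$ and a state $\sigma$ on $\C^{d_0}$ such that
\[
\|X(a)\|_\infty\le\|a\|\qquad\text{and}\qquad\Tr\big(\sigma^{1/2}X(a)\sigma^{1/2}X(a)\big)\ge(1-4\eta)\|a\|^2\qquad\forall a\in\R^g .
\]
\end{proposition}

\begin{proof}
Fix matrices as in Lemma \ref{lem:leg}. Let $N=2M^2$, $\ell=\lceil(502N/\eta)^2\rceil$ and $L=(N+1)\ell$. These numbers do not depend on $g$. Choose anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_L$ of size $q\le2^L$. On $\C^q\otimes\cH\otimes(\C^D)^{\otimes L}$ define
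\[
\tilde X(a)=\frac1{\sqrt L}\sum_{l=1}^L\gamma_l\otimes Z(a)^{(l)},\qquad\sigma=\frac Iq\otimes\rho\otimes\Big(\frac ID\Big)^{\otimes L},
\]
where $Z(a)^{(l)}$ acts on $\cH$ and on the $l$-th leg. We also write $P$ for its extension by the identity, which is the support projection of $\sigma$.

Fix a unit vector $a$ and drop it from the notation. We have
\[
\tilde X^2=I\otimes\frac1L\sum_l(Z^2)^{(l)}+\frac1L\sum_{l<l'}\gamma_l\gamma_{l'}\otimes\big[Z^{(l)},Z^{(l')}\big].
\]
Operators on different legs commute, so $[Z^{(l)},Z^{(l')}]=\sum_{\alpha,\beta}[S_\alpha,S_\beta]\otimes G_\alpha^{(l)}G_\beta^{(l')}$ for $l\ne l'$. By Proposition \ref{prop:aux}(2), this vanishes on the range of $P$. Therefore
\[
\|P\tilde XP\|_\infty^2\le\|P\tilde X^2P\|_\infty\le\lambda_{\max}\Big(\frac1L\sum_l(Z^2)^{(l)}\Big).
\]
Since $Z^2$ is Hermitian,
\[
Z^2=\sum_{\alpha,\beta}\Big(\Re(S_\alpha S_\beta)\otimes\Re(G_\alpha G_\beta)-\Im(S_\alpha S_\beta)\otimes\Im(G_\alpha G_\beta)\Big).
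\]
This is a sum of $N$ tensor products of Hermitian operators. Each has norm at most $251$, by $\|S_\alpha\|_\infty\le1$ and Lemma \ref{lem:leg}(1). Lemma \ref{lem:meanfield} and Lemma \ref{lem:leg}(2) now give
\[
\|P\tilde XP\|_\infty^2\le1+\eta+\frac{502N}{\sqrt\ell}\le1+2\eta .
\]

Next, $\Tr(\gamma_l\gamma_{l'})=0$ for $l\ne l'$. So Lemma \ref{lem:leg}(3) gives
\[
\Tr\big(\sigma^{1/2}\tilde X\sigma^{1/2}\tilde X\big)=\Tr\big(\sigma_1^{1/2}Z\sigma_1^{1/2}Z\big)\ge1-2\eta .
\]
As $\sigma^{1/2}P=\sigma^{1/2}$ and $(1-2\eta)/(1+2\eta)\ge1-4\eta$, the linear map $X(a)=(1+2\eta)^{-1/2}P\tilde X(a)P$ has both required properties.

Finally, $\log d_0\le L\log2+\log\dim\cH+L\log D$. By Proposition \ref{prop:aux} and the choice of $\delta$, each of $L$, $\log\dim\cH$ and $\log(D/g)$ is at most $\exp(C\eta^{-1}\log(1/\eta))$. Since $\log g\ge\log2$, this gives the bound on $d_0$.
\end{proof}

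\subsection{Construction of the measurements}

\begin{theorem}\label{th:main}
Let $0<\epsilon\le1/2$. There is $K\le\exp(C\epsilon^{-1}\log(1/\epsilon))$ such that, for all $g\ge2$ and $d\ge g^K$, there are Hermitian unitaries $A_1,\dots,A_g$ on $\C^d$ with the following property:
\[
t\in[0,1]^g\text{ and }(t_1A_1,\dots,t_gA_g)\text{ compatible}\quad\Longrightarrow\quad\|t\|\le1+\epsilon .
\]
If $d$ is even, the projections $(I\pm A_x)/2$ can be chosen of rank $d/2$. In particular, for all such $g$ and $d$,
\[
\frac1{\sqrt g}\le\tau(d,g)\le\frac{1+\epsilon}{\sqrt g}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:witness} with $\eta=\epsilon/8$, and let $B_x=\operatorname{sign}(\sigma^{1/2}X_x\sigma^{1/2})$. Because $\|X_x\|_\infty\le1$,
\[
\Tr\big(\sigma^{1/2}X_x\sigma^{1/2}B_x\big)=\big\|\sigma^{1/2}X_x\sigma^{1/2}\big\|_1\ge\Tr\big(\sigma^{1/2}X_x\sigma^{1/2}X_x\big)\ge1-\frac\epsilon2 .
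\]
Suppose that $(t_xB_x)_x$ is compatible. Lemma \ref{lem:witness}, applied to the matrices $t_xX_x$ and to $\Phi=\sigma^{1/2}$, yields
\[
\Big(1-\frac\epsilon2\Big)\|t\|^2\le\max_{s\in\{\pm1\}^g}\Big\|\sum_xs_xt_xX_x\Big\|_\infty\le\|t\| .
\]
Hence $\|t\|\le(1-\epsilon/2)^{-1}\le1+\epsilon$.

Set $K=K_0+1$, so that $d\ge2d_0$. Let $A_x=B_x\oplus(-B_x)\oplus E$, where $E$ is a diagonal sign matrix of size $d-2d_0$, chosen traceless if $d$ is even. If $(t_xA_x)_x$ is compatible, then so is its compression $(t_xB_x)_x$. The last assertion follows by taking all $t_x$ equal and using Proposition \ref{prop:known}(1).
\end{proof}

\begin{corollary}\label{cor:rate}
Let $g\ge2$ and $\nu=\log d/\log g$. If $\nu$ exceeds an absolute constant, then
\[
1\le\sqrt g\,\tau(d,g)\le1+C\,\frac{\log\log\nu}{\log\nu}.
\]
\end{corollary}

\begin{proof}
Take $\epsilon=C\log\log\nu/\log\nu$, with the constant $C$ of Theorem \ref{th:main}. For large $\nu$ we have $\epsilon\le1/2$ and $\log(1/\epsilon)\le\log\log\nu$, so $K\le\nu$.
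\end{proof}

\subsection{Comparison to previous work}
Below dimension $2^{\lfloor g/2\rfloor}$, two general upper bounds were available. One is Eq.~\eqref{eq:known}. The other is $\tau(d,g)\le(2\lfloor\log_2d\rfloor+1)^{-1/2}$, obtained by letting as many observables anticommute as the dimension allows. The second bound reaches $(1+\epsilon)/\sqrt g$ only when $d$ is exponential in $g$, and we know of no earlier result that does so in subexponential dimension. The estimate of \cite{BLN25} for Haar-random measurements improves to $2\sqrt{g-1}/g$ in the limit $d\to\infty$, which still leaves a factor close to $2$.

The set of visibility vectors $t$ that make every $g$-tuple on $\C^d$ compatible is also the set of inclusion constants of the matrix diamond \cite{BN18} and of the matrix cube \cite{BN22a} for matrices of size $d$. Those papers identify it with the positive part of the Euclidean unit ball for $d\ge2^{\lfloor g/2\rfloor}$. By Theorem \ref{th:main} and Proposition \ref{prop:known}(1), this description is correct up to a factor $1+\epsilon$ as soon as $d\ge g^K$.

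Two simple obstructions explain the form of the construction. First, Pauli observables, whose compatibility regions are described in \cite{MFP26}, cannot have the property in Theorem \ref{th:main} when $1+\epsilon<\sqrt2$ and $d<2^{\lfloor g/2\rfloor}$. Two of them would commute, which gives a compatible vector $t$ of norm $\sqrt2$. Second, the matrices $X(a)$ of Proposition \ref{prop:witness} cannot all be close to unitaries in operator norm. By a theorem of Adams, Lax and Phillips \cite{ALP65}, $X(a)$ is singular for some unit vector $a$ whenever $g>2\log_2d_0+1$. Our witness bounds all the singular values from above, but bounds them from below only on average.

\section{Compatibility in linear dimension}\label{sec:lower}

We now prove the lower bound. A witness within a factor $1-\eta$ of the optimum forces the observables to anticommute approximately. For large $g$, this lets us lower the dimension by a factor exponential in $1/\eta$ while keeping half of the value of the witness. By Proposition \ref{prop:known}(3), the remaining dimension must still be of order at least $g$.

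\subsection{General facts: nearly optimal witnesses}
In this section $x$ and $y$ are independent and uniform in $[g]$. For a random matrix $B$ we write $\|B\|_{L^2}=(\E\|B\|_2^2)^{1/2}$.

\begin{lemma}\label{lem:rigid}
Let $A_1,\dots,A_g$ be Hermitian unitaries, let $X_1,\dots,X_g$ be Hermitian, and let $\psi\ge0$ with $\|\psi\|_2=1$. Suppose that, for some $0\le\eta\le1$,
\begin{equation}\label{eq:hyp}
\max_{s\in\{\pm1\}^g}\|X(s)\|_\infty\le\sqrt g\qquad\text{and}\qquad\E\Tr(\psi X_x\psi A_x)\ge1-\eta .
\end{equation}
Put $\theta=\eta+1/g$. Let $w=A_{x_1}\cdots A_{x_k}$, where $x_1,\dots,x_k,y$ are independent and uniform. Then
\[
\|X_y\psi-\psi A_y\|_{L^2}\le\sqrt{2\theta},\qquad\|[w,\psi]\|_{L^2}\le2\sqrt{k\theta},\qquad\big\|\psi\big(wA_y-(-1)^kA_yw\big)\big\|_{L^2}\le12\sqrt{k\theta}.
\]
\end{lemma}

\begin{proof}
Averaging $X(s)^2\le gI$ over $s$ gives $\E X_x^2\le I$. Expanding the square, we obtain $\|X_x\psi-\psi A_x\|_{L^2}^2\le2\eta$, which implies the first claim.

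By the Cauchy--Schwarz inequality,
\[
(1-\eta)^2\le\E\Tr(\psi X_x\psi X_x)\cdot\E\Tr(\psi A_x\psi A_x).
\]
The first factor is at most $\|X_x\psi\|_{L^2}^2\le1$, and the second is at most $1$. So both are at least $1-2\eta$, and
\begin{equation}\label{eq:comm}
\|X_x\psi\|_{L^2}^2\ge1-2\eta,\qquad\|[A_x,\psi]\|_{L^2}\le2\sqrt\eta .
\end{equation}

For uniform signs $s$, let $Q_s=I-X(s)^2/g$. Since $0\le Q_s\le I$, we have $\|Q_s\psi\|_{L^2}^2\le\E\Tr(\psi^2Q_s)\le2\eta$. For $i<j$, the coefficient of $s_is_j$ in $Q_s$ is $-\{X_i,X_j\}/g$. Parseval's identity therefore gives $\|\mathbf 1_{x\ne y}\{X_x,X_y\}\psi\|_{L^2}\le2\sqrt\eta$. Moreover,
\[
X_xX_y\psi-\psi A_xA_y=X_x(X_y\psi-\psi A_y)+(X_x\psi-\psi A_x)A_y
\]
has $L^2$-norm at most $2\sqrt{2\eta}$, again because $\E X_x^2\le I$. It follows that
\[
\|\mathbf 1_{x\ne y}\psi\{A_x,A_y\}\|_{L^2}\le(2+4\sqrt2)\sqrt\eta\le8\sqrt\eta .
\]
The event $x=y$ adds $4/g$ to the squared norm, so $\|\psi\{A_x,A_y\}\|_{L^2}\le8\sqrt\theta$. Together with \eqref{eq:comm}, this gives
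\begin{equation}\label{eq:anti}
\|\{A_x,\psi A_y\}\|_{L^2}\le10\sqrt\theta .
\end{equation}

It remains to pass from one observable to a product. The map $\mathcal T(B)=\E[A_xBA_x]$ is a self-adjoint contraction for the Hilbert--Schmidt inner product, and $1-z^k\le k(1-z)$ on $[-1,1]$. Hence, for a fixed matrix $B$ and a sign $\kappa$,
\[
\|wB-\kappa^kBw\|_{L^2}^2=2\big\langle B,B-(\kappa\mathcal T)^kB\big\rangle\le2k\big\langle B,B-\kappa\mathcal TB\big\rangle=k\|A_xB-\kappa BA_x\|_{L^2}^2 .
\]
With $B=\psi$ and $\kappa=1$, Eq.~\eqref{eq:comm} gives the second claim. With $B=\psi A_y$ and $\kappa=-1$, averaging over $y$ and using \eqref{eq:anti} gives $\|w\psi A_y-(-1)^k\psi A_yw\|_{L^2}\le10\sqrt{k\theta}$. The third claim follows from these two bounds by the triangle inequality.
\end{proof}

\subsection{The dimension bound}

\begin{theorem}\label{th:lower}
With $c=10^{-7}$, for all $d,g\ge1$,
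\[
\sqrt g\,\tau(d,g)\ge1+\frac{c}{\log(2+d/g)}-\frac1g .
\]
\end{theorem}

\begin{proof}
Consider a $g$-tuple on $\C^d$ with compatibility degree $\tau$. If $\tau=1$, the required inequality holds because $\sqrt g+1/g\ge3/2$. So assume $\tau<1$, and set $\eta=1-1/(\sqrt g\,\tau)$, which lies in $[0,1)$ by Proposition \ref{prop:known}(1). Since $\sqrt g\,\tau\ge1+\eta$, it suffices to show that $\theta=\eta+1/g$ is at least $c/\log(2+d/g)$.

Take an optimal pair $(Y,\rho)$ in \eqref{eq:dual}, and let $\psi=\rho^{1/2}$. As $-\rho\le Y(s)\le\rho$, each $Y_x$ is supported on the support of $\rho$. Define $X_x=\sqrt g\,\psi^{-1}Y_x\psi^{-1}$, with inverses taken on that support, and $A_x=\operatorname{sign}(Y_x)$. Passing from the original observables to these $A_x$ can only increase $\sum_x\Tr(A_xY_x)$, so \eqref{eq:hyp} holds. Let
\[
n=2\big\lceil10\log\big(16(2+d/g)\big)\big\rceil\le103\log(2+d/g).
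\]
We will show that $n\theta>1/60000$, which proves the theorem. Suppose to the contrary that $n\theta\le1/60000$.

\emph{Step 1: an almost invariant matrix.} Take $\gamma_0,\dots,\gamma_n$ of size $q=2^{n/2}$, and independent uniform indices $x_1,\dots,x_n,y$. Write $B_i=\gamma_i\otimes A_{x_i}$, and let $A_S=\prod_{i\in S}A_{x_i}$, with products taken in increasing order. Define
\[
\Phi=\frac{I\otimes\psi}{\sqrt q}\prod_{i=1}^n\frac{I+B_i}{\sqrt2}=\frac1{\sqrt{2^nq}}\sum_{S\subseteq[n]}\gamma_S\otimes\psi A_S .
\]
The $\gamma_S$ are orthogonal, so $\|\Phi\|_2=1$.

Fix $i\in[n]$. For $S\subseteq[n]$, write $S'=S\cap[i]$ and $S''=S\setminus[i]$. Since $(I+B_i)B_i=I+B_i$, inserting $B_i$ after the $i$-th factor does not change $\Phi$. Thus
\[
\Phi B_i-\Phi=\frac1{\sqrt{2^nq}}\sum_S\gamma_S\gamma_i\otimes\psi A_{S'}\Gamma_S,\qquad\Gamma_S=A_{S''}A_{x_i}-(-1)^{|S''|}A_{x_i}A_{S''}.
\]
As $\|\Gamma_S\|_\infty\le2$, we have $\|\psi A_{S'}\Gamma_S\|_2\le2\|[\psi,A_{S'}]\|_2+\|\psi\Gamma_S\|_2$. Orthogonality and Lemma \ref{lem:rigid} give $\|\Phi B_i-\Phi\|_{L^2}\le16\sqrt{n\theta}$.

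Similarly, with $X'_y=\gamma_0\otimes X_y$ and $A'_y=\gamma_0\otimes A_y$,
\[
X'_y\Phi-\Phi A'_y=\frac1{\sqrt{2^nq}}\sum_S\gamma_0\gamma_S\otimes\Big((X_y\psi-\psi A_y)A_S+\psi\big(A_yA_S-(-1)^{|S|}A_SA_y\big)\Big)
\]
has $L^2$-norm at most $14\sqrt{n\theta}$. We may therefore fix $x_1,\dots,x_n$ so that
\begin{equation}\label{eq:small}
\frac1n\sum_{i=1}^n\|\Phi B_i-\Phi\|_2^2+\E_y\|X'_y\Phi-\Phi A'_y\|_2^2\le452\,n\theta\le\frac1{121}.
\end{equation}

\emph{Step 2: truncation to small rank.} Let $\bar B=\frac1n\sum_iB_i$, and let $\Pi$ be its spectral projection for the interval $[0.9,1]$. Then $I-\Pi\le10(I-\bar B)$, and $\langle\Phi,\Phi(I-B_i)\rangle=\frac12\|\Phi B_i-\Phi\|_2^2$. So \eqref{eq:small} gives $\|\Phi-\Phi\Pi\|_2\le\sqrt5/11$.

To bound the rank $r$ of $\Pi$, we use the Golden--Thompson inequality. For $u>0$,
\[
\Tr e^{u(B_1+\dots+B_j)}\le\Tr\Big(e^{u(B_1+\dots+B_{j-1})}\big(\cosh(u)I+\sinh(u)B_j\big)\Big)=\cosh(u)\Tr e^{u(B_1+\dots+B_{j-1})}.
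\]
The last equality holds because $\Tr(\gamma_S\gamma_j)=0$ for $S\subseteq[j-1]$. Hence $\Tr e^{un\bar B}\le qd\,e^{nu^2/2}$. Taking $u=0.9$, and using the choice of $n$, we find
\begin{equation}\label{eq:rank}
r\le2^{n/2}d\,e^{-0.405n}\le d\,e^{-n/20}<\frac g{16}.
\end{equation}

\emph{Step 3: the truncated witness.} Consider the sesquilinear form $f(\Phi_1,\Phi_2)=\E_y\langle X'_y\Phi_1,\Phi_2A'_y\rangle$. It is Hermitian, and it has norm at most $1$ because $\E_y(X'_y)^2\le I$. Since $\|\Phi A'_y\|_2=1$, Eq.~\eqref{eq:small} gives $f(\Phi,\Phi)\ge1-1/11$. Therefore
\[
f(\Phi\Pi,\Phi\Pi)\ge1-\frac{1+2\sqrt5}{11}>\frac12 ,
\]
and in particular $r\ge1$. By Proposition \ref{prop:known}(3), the observables $\Pi A'_y\Pi/(2\sqrt r)$ on the range of $\Pi$ are compatible. Lemma \ref{lem:witness}, applied to the matrices $X'_y$ and to $\Phi\Pi$, gives
\[
\frac{g}{4\sqrt r}\le\frac{g\,f(\Phi\Pi,\Phi\Pi)}{2\sqrt r}\le\sqrt g .
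\]
So $r\ge g/16$, which contradicts \eqref{eq:rank}.
\end{proof}

\subsection{Comparison to previous work}
The dimension-dependent bound of \cite{BN22a}, recalled in Proposition \ref{prop:known}(3), behaves like $\sqrt{2/(\pi d)}$. It improves on $1/\sqrt g$ only when $d$ is below about $2g/\pi$. Theorem \ref{th:lower} gives an improvement by a constant factor for every fixed ratio $d/g$, once $g$ is large. Equivalently, if $g\ge1/\epsilon$ and $\tau(d,g)\le(1+\epsilon)/\sqrt g$, then $d\ge(e^{c/(2\epsilon)}-2)\,g$.

That approximately anticommuting observables need a large dimension is known from work on XOR games \cite{Slo11,OV18} and on dimension reduction in the trace norm \cite{RV19}. The matrix $\Phi$ is a version of the averaging isometry behind such stability results \cite{GH17}. The additional point in our argument is that the witness survives the truncation, so that the exponential factor multiplies $g$.

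\section{Conclusion and outlook}\label{sec:outlook}

For each fixed $\epsilon$, the factor $31$ of \cite{BLN25} can be replaced by $1+\epsilon$ if the dimension is allowed to be a large enough power of $g$. It cannot be replaced by $1+o(1)$ while the dimension stays linear in $g$. Our measurements come from a structured random ensemble, so we make no claim about the conjecture of \cite{BLN25} on Haar-random projections. Several questions remain open.
\begin{itemize}
\item Must the exponent $K$ tend to infinity as $\epsilon\to0$? Our results do not exclude that $d=C(\epsilon)\,g$ suffices.
\item How fast does $\sqrt g\,\tau(d,g)-1$ decay? For $d=2^{\lfloor\sqrt g\rfloor}$, Theorem \ref{th:lower} and Corollary \ref{cor:rate} place it between constant multiples of $1/\sqrt g$ and $\log\log g/\log g$. The slow upper rate comes from the logarithm in Lemma \ref{lem:torus}.
\item Can the Gaussian matrices of Lemma \ref{lem:leg} be replaced by explicit ones? This is the only random choice whose size depends on $g$.
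\end{itemize}

\end{document}
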